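# The percolation threshold limits the price of anarchy that steep congestion can produce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish routing can be arbitrarily inefficient when the cost of a road rises steeply with its traffic. For a directed square lattice of linear congestible roads and constant roads, Skinner found numerically that the price of anarchy (POA) peaks at the percolation threshold $p_c$. He suggested that nonlinear or jamming costs might make it large or divergent. Here I show how far this can go on that lattice. For every fraction $p\le p_c$ of congestible roads, and every nondecreasing cost function shared by them, the equilibrium and optimum commute times at size $L$ obey $\min(C_{\rm eq},2L)\le K(C_{\rm opt}+\ln L)$ with probability at least $1-1/L$, where $K$ is an absolute constant. Thus at fixed traffic density, with a fixed margin below capacity, no cost function makes the POA of a large lattice diverge. For every $p_c<p<1$, by contrast, costs of large degree $\alpha$ give a POA of at least $\alpha/(5\ln\alpha)$ at suitable densities, within a constant factor of the worst value on any network. At $p_c$ itself, such costs give a POA above 2 at suitable densities.

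## I. Introduction

A highway can flow freely at one level of traffic and be nearly useless at a slightly higher one. Drivers who choose their own routes push such a road past that point, while a planner would stop just short of it. The ratio of the resulting commute times is the price of anarchy. It is at most $4/3$ for linear costs [1]. For costs of degree $\alpha$ its worst value grows like $\alpha/\ln\alpha$, and for general costs it is unbounded [2].

Skinner [3] studied a directed square lattice in which a random fraction $p$ of the roads are congestible. With linear costs, his simulations show a peak of about 1.05 at the percolation threshold $p_c$. He closed with two expectations: that strongly nonlinear costs should give a considerably larger POA at $p_c$, and that costs with a jamming density might make the POA diverge. Later work on this model varied the demand [4] and the drivers' information [5], the latter including simulations with degree-10 costs. Theorems on light and heavy traffic [6] concern a fixed network. To my knowledge, the best bound available for steep costs on the lattice has remained the network-independent one of Ref. [2].

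In this paper I show that the geometry of the lattice imposes its own bound, which is independent of the cost function. It holds for all $p\le p_c$, provided that the optimum commute is at least of order $\ln L$ and the lattice as a whole is not in gridlock. It fails for every $p_c<p<1$, where a steep power law at a suitable density makes the lattice nearly as bad as any network. For those costs, the POA is not maximized at the threshold.

The main outside ingredient is the box-crossing theorem of Duminil-Copin, Tassion and Teixeira [7]. No scaling hypothesis is used.

## II. Model

In Pigou's example, a unit of traffic chooses between a road of cost $1$ and a road of cost $x^\alpha$. The equilibrium costs $1$ and the optimum costs $1-\alpha(1+\alpha)^{-1-1/\alpha}$. Their ratio is asymptotic to $\alpha/\ln\alpha$, and no network with these two kinds of road does worse [2].

The lattice of Ref. [3] has vertices $(t,y)$ with $0\le t\le 2L$, $y\in\mathbb Z/2L\mathbb Z$ and $t+y$ even. Its $4L^2$ roads lead from $(t,y)$ to $(t+1,y\pm1)$. Independently, each road is congestible, or *open*, with probability $p$. Otherwise it is constant, or *closed*.

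A closed road costs $1$. An open road with traffic $x$ costs $c(x)$, where $c:[0,\infty)\to[0,\infty]$ is any nondecreasing function with $c(0)<\infty$. This function may depend on $L$ and may be infinite beyond a jamming point. A unit of traffic flows from $t=0$ to $t=2L$, entering and leaving anywhere. Other demands are covered by rescaling $c$.

The commute time of a flow is
$$C=\sum_{e\text{ closed}}x_e+\sum_{e\text{ open}}x_e\,c(x_e),$$
and $C_{\rm opt}$ is its infimum. An *equilibrium* is a flow of finite cost that uses only quickest paths. Its cost is $C_{\rm eq}$, and $P=C_{\rm eq}/C_{\rm opt}$. For finite continuous $c$, equilibria exist and share one cost [8]. For other $c$, the bounds below apply to every equilibrium.

Uniform traffic puts $1/2L$ on each road. Gridlock is excluded if the roads can carry slightly more than this. For $\theta>0$,
$$c\Big(\frac{1+\theta}{2L}\Big)\le1\quad\Longrightarrow\quad C_{\rm eq}\le 2L\Big(1+\frac1\theta\Big).\tag{1}$$
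To see this, put $\bar x=(1+\theta)/2L$ and let $c_e$ be the equilibrium time on road $e$. Either $c_e\le1$ or $x_e>\bar x$, so $\bar xc_e\le\bar x+x_ec_e$. The uniform flow $\bar x$ has value $1+\theta$. Hence $(1+\theta)C_{\rm eq}\le\sum_e\bar xc_e\le2L(1+\theta)+C_{\rm eq}$.

## III. Voltage Drops and the Electrical Circuit Analogy

Reference [3] identifies traffic with current and commute time with voltage. For a general cost function the currents are hard to control, so I work with voltage drops.

A *toll* $\rho$ assigns a drop $\rho_e\ge0$ to each open road. The *length* of a path is its total toll plus its number of closed roads. Let $d(\rho)$ be the least length of a path across the lattice. Define the *expense* of a toll by
$$\Psi(\rho)=\sum_{e\text{ open}}\psi(\rho_e),\qquad\psi(s)=\sup_{0\le x\le1}x\,[s-c(x)].$$
This conjugate function underlies the standard POA bounds [2, 9]. It is nonnegative and convex, with $\psi(0)=0$.

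Since $xc(x)\ge xs-\psi(s)$, every toll gives
$$C_{\rm opt}\ge d(\rho)-\Psi(\rho).\tag{2}$$
Monotonicity of $c$ gives $\psi(c(x))\le xc(x)$. The equilibrium toll $\rho_e=c(x_e)$ therefore satisfies
$$d(\rho)=C_{\rm eq},\qquad\Psi(\rho)\le C_{\rm eq}.\tag{3}$$
Inserted into Eq. (2), this yields only $C_{\rm opt}\ge0$. A better toll will be assembled from local pieces.

Fix positive even integers $w,T$ and a positive integer $R$, with $Rw<L$ and $T\le L$. The *window* is the region $0\le t\le2T$, $|y|\le Rw$. For integers $a,b$ with $|a|,|a+b|\le R$, let $F(a,b)$ be the family of paths through the window, open or not, with
$$|y(0)|\le w,\qquad|y(T)-aw|\le w,\qquad|y(2T)-(a+b)w|\le w.$$
There are at most $9R^2$ families. Together they contain every path through the window with $|y(0)|\le w$. Call a family *moving* if $|a|+|b|\ge6$. A *copy* of a family is a translate of it or of its mirror image.

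Given a budget $q>0$, a *barrier of height $D$* for $F(a,b)$ is a toll in the window, of expense at most $q$, under which every path of the family has length at least $D$. Let $\beta_D(a,b)$ be the probability that one exists.

**Lemma 1.** *For even $D$, $\ \beta_D(a,b)\le\beta_1(a,b)^{D/2}$.*

*Proof.* Let $\rho$ be a barrier of height $D$. Let $U(v)$ be the least length of an initial segment of a path of the family ending at $v$. For $0\le m<D/2$, let $E_m$ consist of the closed roads $v\to v'$ on paths of the family with $U(v)<2m+1$ and $U(v')>2m$. Since $U$ rises by at most $1$ along a closed road, the sets $E_m$ are disjoint.

Consider any other configuration in which $E_m$ is closed. Keep the toll $\rho$ on roads open in both configurations, and put zero elsewhere. The expense is at most $q$.

Truncate $U$ to the interval $[2m,2m+1]$. The truncated function rises by $1$ along each path of the family. It rises by at most $\rho_e$ on an originally open road, and not at all on an originally closed road outside $E_m$. So each path either meets $E_m$ or collects a toll of at least $1$.

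Thus each $E_m$ certifies a barrier of height $1$. The existence of such a barrier is a decreasing event. By the van den Berg–Kesten inequality [10], the probability that it has $D/2$ disjoint certificates is at most $\beta_1^{D/2}$. ∎

Put $N=\lfloor2L/w\rfloor$, $M=\lceil2L/T\rceil$, and $Z(w)=\{0,w,\dots,(N-1)w\}$. The gaps of $Z(w)$ around the circle lie in $[w,2w]$. For the next lemma, extend the lattice beyond $t=2L$ by independent roads. The proof adapts the block and contour arguments of Refs. [11, 12].

**Lemma 2.** *Fix a moving family. Suppose each copy is declared bad by an event in its window of probability at most $\delta=(12e)^{-120R}$. Then, with probability at least $1-4NMe^{-2N}$, there are $N$ chains of $M$ good copies each, with two properties.*

1. *If one path is chosen from each member of a chain, their union contains a path across the lattice.*
2. *Each road lies in at most $12R$ of the $NM$ windows, counted with multiplicity.*

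*Proof.* Choose signs $\sigma_i$ so that $\Delta_i=\sigma_{i+1}a-\sigma_ib$ has $|\Delta_i|=|a|+|b|\ge6$. Write $Z(w)=\{z_k:k\in\mathbb Z/N\mathbb Z\}$. For $0\le i<M$, let site $(i,k)$ be the translate of $F(\sigma_ia,\sigma_ib)$ by $(iT,z_k+s_i)$, where $s_0=0$ and
$$s_{i+1}=s_i+\sigma_iaw-w-3w\,\mathrm{sign}\,\Delta_i.$$

Compare a path from $(i,k)$ with one from $(i+1,k)$ or $(i+1,k+1)$. If $\Delta_i>0$, the prescribed center of the second path minus that of the first lies in $[-4w,-2w]$ at $t=(i+1)T$. It is at least $2w$ at $t=(i+2)T$. The paths therefore meet between these two columns, and by parity they meet at a vertex. The case $\Delta_i<0$ is symmetric. So a directed path of sites from row $0$ to row $M-1$, with steps $(i,k)\to(i+1,k)$ or $(i+1,k+1)$, has property 1.

A road lies in the windows of at most $6R$ sites, and each window shares roads with at most $15R$ windows, including itself. Call an edge between two sites good if both sites are good. It suffices to find $N$ edge-disjoint good paths, since these use each site at most twice.

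If there are none, Menger's theorem gives a cut with fewer than $N$ good forward edges. By planarity we may take it to be a simple dual cycle around the cylinder, of some length $\ell$. A flow of $1$ on every edge has net flux $2N$ through this cycle. Hence $\ell\ge2N$, and exactly $\ell/2+N$ of the crossed edges point forward.

At least $\ell/2$ of the crossed edges are therefore bad. Among their at most $2\ell$ endpoints, at least $\ell/8$ are bad, and at least $\ell/(120R)$ of these have road-disjoint windows. There are at most $2NM3^\ell$ cycles of length $\ell$. The failure probability is thus at most
$$\sum_{\ell\ge2N}2NM\,3^\ell4^\ell\delta^{\ell/(120R)}\le4NMe^{-2N}.\qquad∎$$

## IV. Results

**Theorem 1.** *There is an absolute constant $K$ such that, for every $L\ge2$, every $p\le p_c$ and every cost function $c$ as in Sec. II, with probability at least $1-1/L$ all equilibria satisfy*
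$$\min(C_{\rm eq},2L)\le K\,(C_{\rm opt}+\ln L).$$

At fixed traffic density the logarithm drops out.

**Corollary.** *Let $p\le p_c$ and $c(x)=g(2Lx)$, where $g$ is fixed, nondecreasing and not identically zero, and $g(1+\theta)\le1$ for some $\theta>0$. Then $P\le2K(1+1/\theta)$ with probability tending to one as $L\to\infty$.*

For the lower bounds, take $c(x)=(2Ljx)^\alpha$. For large $\alpha$ this describes a road that is almost free up to a capacity and jammed beyond it. The density $j$ is the mean traffic per road divided by that capacity.

**Theorem 2.** *Fix $p\in[p_c,1)$ and a sufficiently large $\alpha$. There are deterministic densities $j=j_L$, taken from a finite subset of $(0,(3+p)/4]$, such that with probability tending to one $C_{\rm opt}$ is of order $L$ and*

*(a) $P\ge\alpha/(5\ln\alpha)$ if $p>p_c$;*

*(b) $P\ge2+\eta$ if $p=p_c$, where $\eta>0$ is an absolute constant.*

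Part (a) shows that Theorem 1 fails, for every $K$, at each $p\in(p_c,1)$. By the Corollary, the very same cost functions give $P\le8K/(1-p)$ at and below the threshold, however large $\alpha$ is.

The idea behind Theorem 1 is a dichotomy at each length scale $T$. If high barriers are rare for some moving family, short paths can be chained together, and $C_{\rm eq}\lesssim L/T$. Otherwise Lemma 1 makes low barriers almost certain. At $p\le p_c$ nearly all of these barriers stand on dead ends and can be discarded. What remains is inexpensive, and Eq. (2) gives $C_{\rm opt}\gtrsim L/T$.

### A. Choice of scales

The following estimates are derived from Ref. [7] in Appendix A.

**Lemma 3.** *There are an integer $A\ge2$, constants $B$, $\varepsilon>0$ and $\mu<1$, and even integers $T_i=A^iT_0$ and $W_i$ with $2W_i\le W_{i+1}\le BW_i$ and $W_i\le BT_i^{1-\varepsilon}$, such that for all $p\le p_c$:*

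*(i) a given strip of width $W_i$ and length $2T_i$ is crossed sideways by an open path, in a given direction, with probability at most $1/2$;*

*(ii) an open path leads from $\{t=0,\ |y|\le W_i\}$ to $t=T_{i+k}$ with probability at most $\mu^k$.*

Fix $k_0$ with $\mu^{k_0}\le1/100$. A *scale* is a pair $(w,T)=(W_i,T_{i+k_0})$. Write $I(z)=[z-w,z+w]$.

Let $X$ be the greatest sideways distance from $z$ reached by an open path of at most $2T$ steps that starts in $I(z)$ at $t=0$. By (i), $\Pr[X\ge w+mB^{k_0}w]\le2^{1-m}$. We can therefore fix $R\ge6$, independent of the scale and of $p$, such that
$$\mathbb E\big[(2X/w+3)\,\mathbf 1_{X>Rw}\big]\le1/10.\tag{4}$$
Take $\delta$ from Lemma 2, and fix an even $D$ with
$$9R^2(2R+3)\,(1-\delta^{2/D})\le1/10.\tag{5}$$
Set the budget at $q=24RD/N$.

Call the scale *passable* if $\beta_D(a,b)\le\delta$ for some moving family, and *blocked* otherwise. This classification is deterministic.

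Call the scale *admissible* if $T\le L/(K_1\ln L)$. The constant $K_1$ is chosen last. It is large enough that all windows and boxes used below fit on the cylinder.

### B. A passable scale bounds the equilibrium

Declare a copy of the family in question bad if it has a barrier of height $D$, and take the chains of Lemma 2. Let $\rho$ be an equilibrium toll, extended by zero beyond $t=2L$. Let $\Psi_F$ be its expense in the window of a good copy $F$.

By convexity, $\rho/(1+\Psi_F/q)$ has expense at most $q$ in that window. It is not a barrier of height $D$, so $F$ contains a path whose $\rho$-length is at most $D(1+\Psi_F/q)$. Joining these paths along a chain gives a path across the lattice. Averaging over the $N$ chains and using Eq. (3),
$$C_{\rm eq}\le DM+\frac{12RD}{qN}\,\Psi(\rho)\le DM+\tfrac12C_{\rm eq}.$$
Hence, with probability at least $1-4NMe^{-2N}$,
$$C_{\rm eq}\le8DL/T.\tag{6}$$

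### C. A blocked scale bounds the optimum

By Lemma 1, every moving family now has $\beta_1\ge\delta^{2/D}$.

*Layers.* Cut the lattice into layers of length $2T$. A *cell* is a layer together with a point $z\in Z(w)$, and its window is centered at $z$. In each cell, choose a barrier of height $1$ for every moving family that has one, using only the configuration in the window. The *cell toll* is the pointwise maximum of these barriers. Its expense is at most $9R^2q$.

Say that $z$ *leaks* to $z'\in Z(w)$ if an open path crosses the layer from $I(z)$ to $I(z')$ and collects less than $1$ from the toll of cell $z$. There are three ways for this to happen.

- The path leaves the window. At most $2X/w+3$ points $z'$ are reached, and Eq. (4) applies.
- It belongs to a moving family that has no barrier. At most $2R+3$ points are reached, and Eq. (5) applies.
- It belongs to a family that is not moving. Then $|z'-z|\le7w$, which leaves at most $15$ points. By (ii), an open path from $I(z)$ crosses the layer with probability at most $1/100$.

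Adding the three contributions,
$$\mathbb E\,\#\{z':z\text{ leaks to }z'\}\le1/2.\tag{7}$$

*Discarding dead ends.* Group the layers into $G=\lfloor L/(A^kT)\rfloor$ slabs of $A^k$ layers each, and put
$$Y=6W_{i+k_0+k},\qquad h=\big\lceil\log_2\!\big[64(12B^{k_0+k}+3)\big]\big\rceil,\qquad f_0=\frac1{24\cdot216R^3Dh}.$$
Since $h=O(k)$, we can fix the constant $k$ so that $h\le A^k/2$ and $\mu^k\le f_0/2$.

Consider only the cells in the first $h$ layers of each slab. Call such a cell *live* if an open path leads from its starting interval $I(z)$ to the end of its slab. By (ii), this has probability at most $\mu^k$. Let $\rho^*$ be the pointwise maximum of the tolls of the live cells.

The slabs are independent. By Hoeffding's inequality, the live fraction of these $GhN$ cells is at most $f_0$, except with probability at most $e^{-Gf_0^2/2}$. Then
$$\Psi(\rho^*)\le9R^2q\cdot GhNf_0=G/24.\tag{8}$$

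*Length of a crossing.* For $z\in Z(Y)$ put $J(z)=[z-Y,z+Y]$. Let $\Lambda(z,z')$ be the least $\rho^*$-length of a path through a given slab from $J(z)$ to $J(z')$. It depends only on that slab.

A path of length below $1$ is open, so every cell whose starting interval it visits in the first $h$ layers is live. The path therefore produces $h$ successive leaks. By Eq. (7) and the independence of layers,
$$\Pr[\Lambda(z,z')<1]\le(2Y/w+3)\,2^{-h}\le1/64.$$
It follows that $\mathbb E\,64^{-\Lambda(z,z')}\le1/32$.

Suppose next that $z'$ is at distance at least $(m+2)Y$ from $z$, with $m\ge1$. The path must then cross $m$ disjoint strips of width $Y$, on one side of $z$ or the other. By (i), each strip independently forces the use of a closed road with probability at least $63/64$. Hence $\mathbb E\,64^{-\Lambda(z,z')}\le2\cdot32^{-m}$.

At most five points of $Z(Y)$ are closer to $z$ than $3Y$, and each further distance range of size $Y$ contains at most two. Therefore
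$$\sum_{z'}\mathbb E\,64^{-\Lambda(z,z')}\le\frac5{32}+4\sum_{m\ge1}32^{-m}<\frac12.$$
Summing over all sequences of intervals through the $G$ independent slabs gives $\mathbb E\,64^{-d(\rho^*)}\le2L\,2^{-G}$. By Markov's inequality, $d(\rho^*)\ge G/12$ except with probability at most $2L\,2^{-G/2}$. Equations (2) and (8) now give
$$C_{\rm opt}\ge\frac G{24}\ge\frac L{48A^kT}.\tag{9}$$

### D. Proof of Theorem 1 and the Corollary

At an admissible scale, $N\ge(K_1/B)\ln L$ and $G\ge K_1\ln L/(2A^k)$. For large $K_1$, the failure probability at each such scale is at most $L^{-2}$. There are at most $L$ admissible scales. So with probability at least $1-1/L$, each of them satisfies Eq. (6) or Eq. (9).

Let $T$ be the largest admissible scale at which $C_{\rm opt}<L/(48A^kT)$. Then Eq. (6) holds at $T$. If the next scale $AT$ is admissible, then $L/T\le48A^{k+1}C_{\rm opt}$. If it is not, then $L/T\le AK_1\ln L$. In both cases $C_{\rm eq}\le K(C_{\rm opt}+\ln L)$.

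If there is no such $T$, apply the same two cases to the smallest scale, which is a constant. This gives $2L\le K(C_{\rm opt}+\ln L)$ and proves Theorem 1. ∎

For the Corollary, by Eq. (1) it suffices to show that $C_{\rm opt}\ge\ln L$ with probability tending to one. Pick $x_0>0$ with $g(x_0)>0$. By (ii), there is an $s$ such that a given road begins an open path of length $s$ with probability at most $1/(8x_0)$.

Cut the lattice into stretches of length $s$. Independently in each, with probability at least $3/4$, at most $L/x_0$ of the first roads begin an open path through the stretch. Those among them with traffic below $x_0/2L$ carry at most half of the total. So half of the traffic pays at least $\min(1,g(x_0))$ in that stretch, and $C_{\rm opt}$ grows linearly in $L$. ∎

### E. Proof of Theorem 2

Measure traffic in units of the capacity, so that $c(x)=x^\alpha$ and the demand is $2Lj$. Let
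$$\Phi(j)=\min\Big[\sum_{\text{closed}}x_e+\sum_{\text{open}}\frac{x_e^{\alpha+1}}{\alpha+1}\Big],\qquad\lambda=(1+\alpha)^{1/\alpha},\qquad\tau=\ln\lambda,$$
where the minimum is over flows of that demand. The minimizers are the equilibria [8], and convexity gives $\Phi(j)-\Phi(j')\le2L(j-j')\,C_{\rm eq}$.

Multiplying a flow by $\lambda$ shows that $2Lj\,C_{\rm opt}=\Phi(\lambda j)/\lambda$. This known scaling [13] generalizes the doubling of resistances in Ref. [3]. Since $1-1/\lambda\le\tau$,
$$P\ge\frac{\Phi(j)-\Phi(j/\lambda)}{\tau\,\Phi(\lambda j)}.\tag{10}$$

Put $\varphi(j)=\mathbb E\,\Phi(j)/4L^2$, a nondecreasing function. For $j\le1$ it obeys three bounds.

- The uniform flow gives $\Phi(j)\le4L^2$, so $\varphi(j)\le1$.
- The inequality $x^{\alpha+1}/(\alpha+1)\ge x-1$ gives $\varphi(j)\ge j-p$.
- Rescaling a flow gives $\varphi(j)\ge j^{\alpha+1}\varphi(1)\ge j^{\alpha+1}(1-p)$.

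Appendix B shows that $\operatorname{Var}\Phi(j)=o(L^4)$ for fixed $j<1$. So $\Phi$ may be replaced by $\varphi$ in Eq. (10), with an error that tends to zero in probability.

*Choosing the density.* Consider the grid of integer powers of $\lambda$. Between $j_1=(1+p)/2$ and $j_2=(3+p)/4$, the function $\ln\varphi$ rises by at most $\ln[2/(1-p)]$. For large $\alpha$ there is therefore a grid step $[j_*,\lambda j_*]\subset[j_1,j_2]$ on which it rises by at most $\Gamma\tau$, with $\Gamma$ depending only on $p$.

Suppose that, for some $j_0<j_1$ and $\gamma>0$ and all large $L$,
$$\varphi(j_0)<\frac{1-p}2\,(j_0/\lambda)^\gamma.\tag{11}$$
Since $\varphi(j_*)\ge(1-p)/2$, some grid step in $[j_0/\lambda,j_*]$ has a rise greater than $\gamma\tau$. Let $j_L$ be the upper end of the last such step. The next step has a rise of at most $\max(\gamma,\Gamma)\tau$. Equation (10) at $j_L$ then gives
$$P\ge\frac{1-e^{-\gamma\tau}}{\tau}\,e^{-\max(\gamma,\Gamma)\tau}-o(1).\tag{12}$$
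The $j_L$ lie in a finite set, and the bounds on $\varphi$ show that $C_{\rm opt}$ is of order $L$. It remains to verify Eq. (11).

*(a) Above the threshold.* For $p>p_c$ there is a speed $v>0$ with the following property [11, Sec. 9]. With probability tending to one as $s\to\infty$, some open path satisfies $|y(t)-vt|\le vs/10$ for all $0\le t\le s$.

Take $s=2T$, $w=2\lfloor vT/6\rfloor$ and $R=7$. For a large fixed $T$, the family $F(3,3)$ contains an open path with probability at least $1-\delta$. Lemma 2 then gives, with probability tending to one, $N\ge L/w$ open crossings that use each road at most $84$ times.

Split the demand equally among them, at density $j_0=1/(336w)$. No road carries more than $1/2$, so $\varphi(j_0)\le2^{-\alpha}+o(1)$. Here $j_0$ does not depend on $\alpha$. Since $1/\tau=\alpha/\ln(1+\alpha)=o(\alpha)$, Eq. (11) holds with $\gamma=1/\tau$ for large $\alpha$. The bound in Eq. (12) becomes
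$$\frac{1-e^{-1}}{e}\,\frac{\alpha}{\ln(1+\alpha)}>\frac{\alpha}{5\ln\alpha}.$$

*(b) At the threshold.* Return to the constants of Sec. IV A and fix a scale $(w,T)$. Take $j_0=1/(200RDw)$ and $2^\alpha\ge4T$. In the original units the capacity is $\kappa=1/(2Lj_0)$, and for large $L$ we have $\psi(s)\ge\frac\kappa2(s-2^{-\alpha})$.

A toll of total at least $1$ on an open path of $2T$ roads thus has expense at least $\kappa/4>q$. So a family has a barrier of height $1$ only if it contains no open path, and then the zero toll is such a barrier.

If the scale were blocked, Eq. (7) would hold with all cell tolls equal to zero. An open path would then cross the lattice with probability at most $N2^{-\lfloor L/T\rfloor}\to0$. This contradicts the lower bound on lengthwise crossings in Eq. (A1). The scale is therefore passable for large $L$.

Since $\Phi(j_0)\le2Lj_0C_{\rm eq}$, Eq. (6) gives $\varphi(j_0)\le4Dj_0/T+o(1)$. By Lemma 3, $4Dj_0/T$ is at most an absolute constant times $j_0^{2+\varepsilon}$. At a sufficiently large fixed scale, Eq. (11) therefore holds with $\gamma=2+\varepsilon/2$. As $\alpha\to\infty$ we have $\tau\to0$, and the bound in Eq. (12) tends to $\gamma$. This proves (b) with $\eta=\varepsilon/4$. ∎

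## V. Conclusion

Steep costs do raise the POA at the percolation threshold, from the value near 1.05 seen for linear roads to more than 2 at suitable densities. But at fixed density, with a fixed margin below capacity, they cannot raise it beyond a constant, even if the roads jam completely. The divergence anticipated in Ref. [3] occurs instead at every $p_c<p<1$, as the degree of the cost grows and the density is tuned.

Several questions remain. The constant $K$ obtained here is very large, and I do not know its best value or whether $\ln L$ can be replaced by a constant. The proof also relies on planarity, so it does not cover the three-dimensional lattice considered in Ref. [3].

## Appendix A: Crossing estimates at the threshold

Consider a box of width $m$ and length $s$ in the infinite lattice at $p_c$. Let $\Pi_\parallel(m,s)$ be the probability that an open path crosses it lengthwise. Let $\Pi_\perp(m,s)$ be the probability that one crosses it sideways in a given direction.

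By Theorem 1.3 of Ref. [7], there are integers $u_s\to\infty$ and a constant $\varepsilon>0$ such that, for large $s$,
$$\begin{aligned}\varepsilon&\le\Pi_\perp(3u_s,s)\le\Pi_\perp(u_s,3s)\le1-\varepsilon,\\ \varepsilon&\le\Pi_\parallel(u_s,3s)\le\Pi_\parallel(3u_s,s)\le1-\varepsilon.\end{aligned}\tag{A1}$$
The same paper gives $u_s\le s^{1-\varepsilon}$ for large $s$, after decreasing $\varepsilon$ (Theorem 1.2 and Proposition 4.1). It also shows that $\Pi_\parallel(ru_s,s)$ is bounded away from $1$ for each fixed $r$ (Remark 2.5).

*Proof of Lemma 3.* By monotonicity, take $p=p_c$. Splitting a strip into disjoint boxes gives
$$\Pi_\perp(m,3s)\le(1-\varepsilon)^{\lfloor m/(u_s+2)\rfloor},\tag{A2}$$
for either parity of its position. Comparing this with $\Pi_\perp(3u_{s'},s')\ge\varepsilon$ shows that $u_{s'}=O(u_s)$ for $s\le s'\le3s$.

For even $s$, independence gives $\Pi_\parallel(2u_s,As)\le(1-\varepsilon)^A$. Choose $A\ge2$ so that this is less than $\varepsilon$. Then Eq. (A1) forces $u_{As}>2u_s$.

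Take $T_0$ large and even, and put $W_i=r\,u_{T_i}$ for a large even constant $r$. The stated growth bounds follow, and Eq. (A2) gives (i).

For (ii), let $\mathcal G_m$ be the event that there is no open path of either of the following kinds:

- one that crosses $W_m\le|y|\le2W_m$ outward during $0\le t\le2T_m$;
- one that crosses from $t=T_m$ to $t=2T_m$ inside $|y|\le2W_m$.

By Harris's inequality, $\Pr[\mathcal G_m]\ge1-\mu$ for a constant $\mu<1$. The events $\mathcal G_m$ involve disjoint sets of roads, because $T_{m+1}\ge2T_m$ and $W_{m+1}\ge2W_m$. Any one of $\mathcal G_i,\dots,\mathcal G_{i+k-1}$ prevents the connection in (ii). ∎

## Appendix B: Self-averaging of $\Phi$

Fix $p\ge p_c$, $\alpha\ge2$ and $j<1$, and let $x$ be a minimizer in the definition of $\Phi(j)$. Equation (1) gives $C_{\rm eq}\le2L/(1-j)$, so $x_e^\alpha=O(L)$ on every open road. Also $\sum_{\text{open}}x_e^{\alpha+1}=O(L^2)$. Hence
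$$\sum_{\text{open}}x_e^{2\alpha+2}=O(L^{7/2}).$$

Let $\ell-1$ be the length of the longest path made of closed roads. If $\ell\le2L$, every crossing through a road $e$ uses an open road within $\ell$ steps of $e$. So $x_e$ is at most the total traffic on $O(\ell^2)$ nearby open roads. If $\ell>2L$, then simply $x_e\le\ell$. In both cases,
$$\sum_ex_e^{2\alpha+2}=O(\ell^{4\alpha+4}L^{7/2}).$$

Since $p_c>1/2$ [11], the bound $\Pr[\ell>m]\le4L^2[2(1-p)]^m$ shows that each moment of $\ell$ is at most a power of $\ln L$.

Changing the type of road $e$ raises $\Phi$ by at most $x_e+x_e^{\alpha+1}$, because the same flow remains feasible. The Efron–Stein inequality [14] bounds a variance by the sum of the mean squared increases under resampling each coordinate. Thus
$$\operatorname{Var}\Phi(j)\le\mathbb E\sum_e\big(x_e+x_e^{\alpha+1}\big)^2=o(L^4).$$

## References

[1] T. Roughgarden and É. Tardos, J. ACM **49**, 236 (2002).

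[2] T. Roughgarden, J. Comput. Syst. Sci. **67**, 341 (2003).

[3] B. Skinner, Phys. Rev. E **91**, 052126 (2015); arXiv:1404.2935.

[4] A. Rose, R. O'Dea, and K. I. Hopcraft, Phys. Rev. E **94**, 032315 (2016).

[5] A. Saray, C. Pozderac, A. Josephson, S. Sripadhanallur Natarajan, and B. Skinner, arXiv:2503.09684.

[6] R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos, and M. Scarsini, Oper. Res. **68**, 411 (2020).

[7] H. Duminil-Copin, V. Tassion, and A. Teixeira, Probab. Theory Relat. Fields **171**, 685 (2018). Statement numbers follow arXiv:1610.10018.

[8] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation* (Yale University Press, 1956).

[9] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, Math. Oper. Res. **29**, 961 (2004).

[10] J. van den Berg and H. Kesten, J. Appl. Probab. **22**, 556 (1985).

[11] R. Durrett, Ann. Probab. **12**, 999 (1984).

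[12] H. Kesten, *Percolation Theory for Mathematicians* (Birkhäuser, 1982), Ch. 11.

[13] S. J. O'Hare, R. D. Connors, and D. P. Watling, Transp. Res. B **84**, 55 (2016).

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Theorem 3.1.
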